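\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\parskip \baselineskip
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\depth}{depth}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the depth of integer hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poirrier and Yu proved that, for $n \geq 2$, the integer hull of a full-dimensional convex set in $\R^n$ has depth less than $\sqrt{(n+1)/2}$. We give a short proof of this theorem, based on slicing the unit cube with a single hyperplane. The same argument lowers the bound to $\sqrt{n+3}/2$, which is best possible in every dimension and confirms a conjecture of theirs.
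\end{abstract}

\section{Introduction}

A cutting plane removes part of a convex set $P \subseteq \R^n$ while keeping all of its integer points. Integer programming solvers can generate far more cuts than they can use, so they need a way to tell strong cuts from weak ones~\cite{DeyMolinaro2018}. For this purpose, Poirrier and Yu~\cite{PoirrierYu2019} introduced the \emph{depth} of a cut, which records how far from the boundary of $P$ a removed point can be. No valid cut is deeper than the integer hull $\conv(P \cap \Z^n)$, so a bound for the integer hull applies to all cuts at once.

Such a bound follows if we can write every point $y$ as a convex combination of nearby integer points. The obvious choice is to use all the vertices of a unit cube containing $y$. For full-dimensional $P$, this bounds the depth by $\sqrt{n}$~\cite[Proposition~2]{PoirrierYu2019}.

The main theorem of Poirrier and Yu~\cite[Theorem~1]{PoirrierYu2019} states that the depth is less than $\sqrt{(n+1)/2}$ when $n \geq 2$. They move $y$ into $[0,\frac12]^n$ and truncate the cube with the inequality $\sum_j x_j \leq \lceil \sum_j y_j \rceil$. The resulting polytope is integral by total unimodularity. To bound the distance from $y$ to its vertices, they pass to a discrete optimization problem over pairs $(x,y)$, sort the terms of its objective into three types, solve it greedily, and evaluate the optimum according to the residue of $n+1$ modulo $3$. They also give a lower bound of $\sqrt{n+3}/2$ on the worst-case depth, and conjecture that it is correct up to an additive constant~\cite[Theorem~2 and Section~5]{PoirrierYu2019}. We know of no other proof of their upper bound, and of no later improvement.

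Our proof does not ask for an integral truncation. On the vertices of the cube, the squared distance to $y$ agrees with an affine function, and we slice the cube along the level set of that function through $y$. The function is at most $n/4$ on the slice, and each vertex of the slice has at most one coordinate left to round. Total unimodularity, the optimization problem and its solution are all replaced by a one-line estimate.

We keep from~\cite{PoirrierYu2019} the reduction to nearby integer points and the normalization of $y$. The observation that one linear constraint leaves at most one fractional coordinate goes back to Dantzig's treatment of the knapsack problem~\cite{Dantzig1957}. It is also familiar from dependent rounding: building on Gandhi, Khuller, Parthasarathy and Srinivasan~\cite{GandhiEtAl2006}, Aziz, Lu, Suzuki, Vollen and Walsh~\cite[Theorem~3.2]{AzizEtAl2024} decompose a point of the cube into binary vectors that preserve a given linear cost up to one item. Our contribution is to take the squared distance itself as that cost. None of these results is assumed below. In Section~\ref{sect:depth}, we prove the upper bound $\sqrt{n+3}/2$, extend it to rational polyhedra of lower dimension, and verify that it is attained. Section~\ref{sect:conclusion} lists two remaining questions.

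\section{Depth}
\label{sect:depth}

We first recall the definitions of~\cite{PoirrierYu2019}. Throughout, $\norm{\cdot}$ is the Euclidean norm, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and for $n \geq 1$ we write
\[
r_n := \frac{\sqrt{n+3}}{2}.
\]

\begin{definition}
The depth of a point $x$ in a set $P \subseteq \R^n$ that contains it is
\[
\depth_P(x) := \sup \{ r \geq 0 \; : \; B(x,r) \cap \aff(P) \subseteq P \}.
\]
\end{definition}

\begin{definition}
The depth of a subset $S \subseteq P$ is
\[
\depth_P(S) := \sup \{ \depth_P(x) \; : \; x \in P \setminus S \},
\]
taken to be zero if $S = P$.
\end{definition}

The following lemma supplies the nearby integer points. Its proof uses only two basic facts: a polytope in $\R^n$ is the convex hull of its vertices, and $n$ linearly independent constraints are tight at each vertex.

\begin{lemma}
\label{lemma:X}
Every point $y \in \R^n$ belongs to $X := \conv(B(y,r_n) \cap \Z^n)$.
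\end{lemma}
\begin{proof}
After an integer translation and sign changes of the coordinates, we have $y \in [0,\frac12]^n$. Set $a_j := 1 - 2y_j \geq 0$. Every $z \in \{0,1\}^n$ satisfies $z_j^2 = z_j$, and hence
\begin{equation}
\norm{z-y}^2 = \sum_{j=1}^n y_j(1-y_j) + a^T(z-y).
\label{eq:affine}
\end{equation}
The polytope
\[
Q := \{ x \in [0,1]^n \; : \; a^T x = a^T y \}
\]
contains $y$, so it is enough to show that each vertex $v$ of $Q$ lies in $X$.

At least $n-1$ constraints of the cube are tight at $v$, so there is an index $k$ such that $v_j \in \{0,1\}$ for all $j \neq k$. Let $z$ be either of the two binary points obtained from $v$ by replacing $v_k$ with $0$ or $1$. Then
\[
a^T(z-y) = a^T(z-v) = a_k(z_k - v_k) \leq 1 - 2y_k.
\]
In~\eqref{eq:affine}, we bound $y_j(1-y_j)$ by $\frac14$ for $j \neq k$ and by $y_k$ for $j = k$, to get
\[
\norm{z-y}^2 \leq \frac{n-1}{4} + y_k + (1-2y_k) \leq \frac{n+3}{4}.
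\]
Both binary points are thus in $X$, and so is $v$, which lies between them.
\end{proof}

\begin{theorem}
\label{thm:ub}
Every full-dimensional convex set $P \subseteq \R^n$ satisfies
\[
\depth_P(\conv(P \cap \Z^n)) \leq \frac{\sqrt{n+3}}{2}.
\]
In particular, this depth is less than $\sqrt{\frac{n+1}{2}}$ when $n \geq 2$.
\end{theorem}
\begin{proof}
If $y \in P$ has depth greater than $r_n$, then $B(y,r_n) \subseteq P$, and Lemma~\ref{lemma:X} gives $y \in \conv(P \cap \Z^n)$. Hence every point of $P$ outside the integer hull has depth at most $r_n$. For the last claim, $\frac{n+3}{4} < \frac{n+1}{2}$ whenever $n > 1$.
\end{proof}

This completes the proof of the theorem of Poirrier and Yu. Their extension to lower-dimensional polyhedra~\cite[Corollary~1]{PoirrierYu2019} inherits the better constant, through the same change of coordinates.

\begin{corollary}
\label{cor:lattice}
Let $P \subseteq \R^n$ be a rational polyhedron of dimension $d \geq 1$ that contains an integer point, which we take as the origin. Let the columns of $L \in \Z^{n \times d}$ form a basis of $\Z^n \cap \aff(P)$, and let $\lambda$ be the largest eigenvalue of $L^T L$. Then
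\[
\depth_P(\conv(P \cap \Z^n)) \leq \sqrt{\lambda} \, \frac{\sqrt{d+3}}{2}.
\]
\end{corollary}
\begin{proof}
By rationality, the columns of $L$ span $\aff(P)$. Take a point $Ly \in P$ of depth greater than $\sqrt{\lambda}\, r_d$. By Lemma~\ref{lemma:X}, $y$ is a convex combination of points $z \in \Z^d$ with $\norm{z-y} \leq r_d$. Each $Lz$ is an integer point of $\aff(P)$ with $\norm{Lz - Ly} \leq \sqrt{\lambda}\, r_d$, so it lies in $P$. Therefore $Ly \in \conv(P \cap \Z^n)$.
\end{proof}

It remains to check that Theorem~\ref{thm:ub} cannot be improved. The next result is~\cite[Theorem~2]{PoirrierYu2019}. For completeness we include a proof, with a ball in place of the cone used there.

\begin{theorem}
\label{thm:lb}
For every $n \geq 1$, some full-dimensional convex set $P \subseteq \R^n$ satisfies $\depth_P(\conv(P \cap \Z^n)) = r_n$.
\end{theorem}
\begin{proof}
Let $c := (0,\frac12,\ldots,\frac12)$ and $P := \{ x \in \R^n : \norm{x-c} < r_n \}$. An integer point $z$ with $z_1 \neq 0$ has $\norm{z-c}^2 \geq 1 + \frac{n-1}{4} = r_n^2$, so the integer hull of $P$ lies in the hyperplane $x_1 = 0$. For $0 < \varepsilon < 1$, the point $c + \varepsilon e_1 \in P$ is off this hyperplane and has depth $r_n - \varepsilon$. The integer hull thus has depth at least $r_n$, and Theorem~\ref{thm:ub} gives equality.
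\end{proof}

The radius in Lemma~\ref{lemma:X} is consequently optimal too, since a smaller one would carry over to Theorem~\ref{thm:ub}. Restricting to rational polytopes does not lower the constant either. For $0 < \varepsilon < \frac12$, take one that contains $B(c, r_n - \varepsilon)$ and lies in the open ball above. The point $c + \varepsilon e_1$ shows that its integer hull has depth at least $r_n - 2\varepsilon$.

\section{Conclusion}
\label{sect:conclusion}

One slice of the cube shows that the largest depth of the integer hull of a full-dimensional convex set in $\R^n$ is exactly $\sqrt{n+3}/2$. The conjecture of Poirrier and Yu therefore holds, with additive constant zero.

The picture is less complete in lower dimension. The bound of Corollary~\ref{cor:lattice} depends on the basis $L$, and a skewed basis can make it very weak. What is the best bound in terms of the lattice $\Z^n \cap \aff(P)$ alone?

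One could also measure depth in an $L^p$ norm with $1 \leq p < \infty$. The $p$th power of the distance to $y$ still agrees with an affine function on $\{0,1\}^n$, so an analogous slice is available. We have not determined for which $p$ it gives the best constant.

\end{document}
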